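# QUADRATIC EXPONENTS IN THE STABILITY OF PREDICTIVE FILTERS WITH A PRIMITIVE TRANSITION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a predictive filter use positive read-out densities and a primitive transition matrix on $N$ states whose positive entries are at least $\epsilon$. The stability estimate of LeGland and Mevel has a constant of order $\epsilon^{-r}$ and a rate of order $\epsilon^{r}$, where the index of primitivity $r$ can be as large as $(N-1)^2+1$. Assume $N\ge15$ and a fixed moment bound on the ratios of the read-out densities, and allow the filter to be misspecified. We show that the best orders valid for all such matrices are $\epsilon^{-\lfloor N^2/4\rfloor}$ for the random constant and $\epsilon^{\lfloor (N+1)^2/4\rfloor/2}$ for the rate. For large even $N$ we also construct correctly specified filters that need at least $\epsilon^{-N^2/16+O(N)}$ steps to forget, although the hidden chain always has spectral gap at least $\epsilon^N/(8N^5)$.

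**Key words:** hidden Markov models, predictive filters, primitive matrices, Wielandt's bound, Birkhoff's coefficient, lower bounds.

## 1. Introduction

The predictive filter $p_n(q)$ of a hidden Markov model depends on an initial distribution $q$, which usually has to be guessed. Statistical applications therefore rest on inequalities of the form

$$\|p_n(q)-p_n(q')\|\le C(\omega)e^{-\alpha n}\|q-q'\|. \tag{1}$$

LeGland and Mevel [11] proved such an inequality when the assumed transition matrix $Q$ satisfies $Q^r>0$. Gerencsér, Michaletzky and Molnár-Sáska [8] showed that, under a moment condition on the read-outs, any prescribed moment of $C(\omega)$ is finite once $\alpha$ is small enough. Both arguments pay for $r$ consecutive transitions at the smallest positive transition probability $\epsilon$. This gives $C$ of order $\epsilon^{-r}$ and $\alpha$ of order $\epsilon^r$. Wielandt's bound $r\le (N-1)^2+1$ is attained, see [17], so for $N$ states both powers are about $N^2$.

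The Lyapunov exponents behind (1) are studied in [2] and [4], and wider conditions for forgetting are given in [12] and [13]. For a chain without observations, the scrambling index of [1] roughly halves Wielandt's bound. In the opposite direction, degenerate observations can prevent forgetting [10], and nearly degenerate ones can slow it down [5]. A contraction rate is shown to be sharp for two states in [3], and [6] contains a slowly forgetting example with a reducible chain. To our knowledge, the correct powers of $\epsilon$ in (1) have not been determined, nor has it been shown that they must be quadratic in $N$.

Put

$$J=\lfloor N^2/4\rfloor,\qquad K=\lfloor (N+1)^2/4\rfloor .$$

Our main result, Theorems 5.1 and 5.2, concerns $N\ge15$ and the setting of [8]: the assumed read-outs are positive, their ratios satisfy a moment bound, and the filter may be misspecified. Then (1) holds with $C$ of order $\epsilon^{-J}$ and $\alpha$ of order $\epsilon^{K/2}$, and neither order can be improved over this class. Thus the worst-case powers can be divided by about 4 and about 8, and by no more. The extremal examples have binary read-outs, whose likelihood ratios may be kept below any fixed number greater than 1.

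The power $J$ is needed even by correctly specified filters. So is $K/2$, if all moments of $C$ are to be finite. For a correctly specified filter and a single moment, Section 6 shows that the power must still be at least $N^2/16-O(N)$, for large even $N$.

The main tool is a weighted form of Wielandt's theorem, Theorem 3.1. Its proof borrows two familiar devices: counting walks modulo a cycle length, as in [7], and decomposing long walks into cycles, as in [9]. The passage to moments is the risk-theoretic idea of [8]. The last example combines the symmetry of Kaijser's example [10] with the union bound over error events used for convolutional codes [16].

## 2. Hidden Markov Models

Let $(X_n)$ be a stationary Markov chain on a set $\mathcal X$ of $N$ states, with transition matrix $Q^*$. Given the chain, the read-outs $Y_n\in\mathcal Y$ are independent, with densities $b^{*X_n}$ with respect to a measure $\lambda$.

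The filter uses a stochastic matrix $Q$ and densities $b^x(y)>0$. It is *correctly specified* if $Q=Q^*$ and $b=b^*$. We write distributions as row vectors, $e_x$ for the point mass at $x$, and $\|\cdot\|$ for the $\ell^1$ norm. With $B(y)=\mathrm{diag}(b^x(y))$ and $\pi(v)=v/\|v\|$, the solution of the Baum equation is

$$p_n(q)=\pi(qM_n),\qquad M_n=B(Y_0)Q\cdots B(Y_{n-1})Q .$$

DEFINITION 2.1. *For $0<\epsilon\le1/2$, let $\mathcal Q(N,\epsilon)$ be the set of primitive stochastic $N\times N$ matrices whose positive entries are at least $\epsilon$. Put*

$$\delta(y)=\frac{\max_x b^x(y)}{\min_x b^x(y)},\qquad 
C_\alpha=\sup_{n\ge0}\ \sup_{q\ne q'}\ e^{\alpha n}\,\frac{\|p_n(q)-p_n(q')\|}{\|q-q'\|}.$$

Thus $C_\alpha$ is the least constant in (1), and it increases with $\alpha$. For comparison we recall Theorem 2.1 of [11], in the form of [8, Proposition 5.1], specialized to bounded $\delta$.

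PROPOSITION 2.1. *If $Q\in\mathcal Q(N,\epsilon)$, $Q^r>0$ and $\delta\le\Delta$, then for $n\ge r$*

$$\|p_n(q)-p_n(q')\|\le(\Delta/\epsilon)^r\,(1-\epsilon^r\Delta^{1-r})^{\lfloor n/r\rfloor}\,\|q-q'\|.$$

REMARK 2.1. Without observations, the power of $\epsilon$ in the rate is at most linear in $N$. Indeed, let $Qv=(1-\gamma)\omega v$ for an eigenvalue other than 1, where $|\omega|=1$, $0<\gamma\le1$ and $v(x_0)=1=\max|v|$. For $j\le N$,

$$\sum_yQ^j(x_0,y)\big(1-\mathrm{Re}\,\omega^{-j}v(y)\big)\le N\gamma .$$

Hence $|v(y)-\omega^j|\le h=(2N\gamma\epsilon^{-N})^{1/2}$ whenever $Q^j(x_0,y)>0$, and so $|v(y)-\omega v(x)|\le2h$ whenever $Q(x,y)>0$. As $Q^{N^2}>0$, all values of $v$ lie within $2N^2h$ of $\omega^{N^2}$. The stationary mean of $v$ is zero, so $2N^2h\ge1$. That is, $\gamma\ge\epsilon^N/(8N^5)$.

## 3. Walks in primitive graphs

Every state has a transition of probability at least $1/N$. Such transitions cost no power of $\epsilon$, and this section counts how many others are needed.

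THEOREM 3.1. *For $N\ge15$ there are $m$ and $c>0$, depending only on $N$, such that every $Q\in\mathcal Q(N,\epsilon)$ satisfies $Q^m>0$ and, for all states $x,x',z,z'$,*

$$Q^m(x',z)\ge c\,\epsilon^{J}\,Q^m(x,z), \tag{2}$$

$$Q^m(x,z')\,Q^m(x',z)\ge c\,\epsilon^{K}\,Q^m(x,z)\,Q^m(x',z'). \tag{3}$$

Let $G$ be a primitive digraph on $\mathcal X$, and let $f:\mathcal X\to\mathcal X$ be such that each $(x,f(x))$ is an edge. These edges are called *free*. The *cost* of a walk is the number of its steps that are not free. For periodic points $u,v$ of $f$, a *transfer* is a walk from $u$ to $v$ whose length is a multiple of the period of $v$. Let $d(u,v)$ be the least cost of a transfer.

LEMMA 3.1. *If $N\ge15$, then $d(u,v)\le J$ and $d(u,v)+d(v,u)\le K$. Both inequalities are strict if $f$ has more than one cycle.*

*Proof.* We may assume $u\ne v$. Let $Z_u,Z_v$ be their $f$-cycles, possibly equal, and put $g_0=\gcd(|Z_u|,|Z_v|)$. We use three observations.

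(a) Suppose that a walk from $u$ to $v$ meets $f$-cycles whose lengths have greatest common divisor $g$, and that $g$ divides its length. By inserting turns around these cycles, it becomes a transfer of the same cost.

(b) Contract some disjoint free cycles of a strongly connected digraph to points. If $\nu$ vertices remain, then any vertex of the original graph can be reached from any other at cost at most $\nu-1$. Indeed, take a simple path in the contracted graph and fill it in along the cycles.

(c) The graph $G\times\mathbb Z_g$, with edges $(x,t)\to(y,t+1)$, is strongly connected by primitivity. An $f$-cycle whose length is divisible by $g$ lifts to $g$ free cycles in it.

*Case 1: the length of some $f$-cycle $Z$ is not divisible by $g_0$.* Put $g=\gcd(g_0,|Z|)$. Then $|Z_u|\ge2g$ and $|Z|\ge g$, so contracting these two cycles leaves $\nu\le N-3g+2$ vertices. Go from $u$ to $Z$ at cost at most $\nu-1$. By (b) and (c), continue to $v$ at cost at most $g\nu-1$, making the total length divisible by $g$. By (a),

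$$d(u,v)\le(g+1)(N-3g+2)-2\le\frac{(N+5)^2}{12}-2<\frac K2<J. \tag{4}$$

The third inequality follows from $K\ge(N^2+2N)/4$ and $N^2-14N-2>0$. The same bound holds for $d(v,u)$.

From now on $g=g_0$ divides the length of every $f$-cycle.

*Case 2: there are at least three cycles.* Contract the lifts of three of them in $G\times\mathbb Z_g$. Both distances are then at most $g(N-3g+3)-1\le(N+3)^2/12-1$, which is less than $(N+5)^2/12-2$. We conclude as in (4).

To prepare the last two cases, let $\nu$ be the number of vertices left when all $f$-cycles of $G$ are contracted. Choose $\varphi:\mathcal X\to\mathbb Z_g$ with $\varphi(f(x))=\varphi(x)+1$. The *slip* of a walk of length $n$ from $x$ to $y$ is $\varphi(y)-\varphi(x)-n$. It is additive and vanishes on free edges. The slips of the edges generate $\mathbb Z_g$, because $G$ is primitive. By (a), we need a walk from $u$ to $v$ of slip $a=\varphi(v)-\varphi(u)$, and a walk back of slip $-a$.

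Let $S$ be the set of nonzero slips of closed walks that meet an $f$-cycle and cost at most $\nu$. We shall check that $S$ generates $\mathbb Z_g$. Given this, let $|a|$ be the least number of elements of $S$, with repetition, whose sum is $a$. For every $a\in\mathbb Z_g$,

$$|a|\le g-1,\qquad |a|\le g-2\ \text{ if }\#S\ge2,\qquad |a|+|-a|\le g. \tag{5}$$

The first two bounds hold because the values of $|\cdot|$ form an interval of integers, and the value 1 is taken $\#S$ times. For the third, let $g\ge2$ and take $\sigma$ in a minimal generating subset of $S$. The other elements of that subset generate a subgroup $H$ of index $n\ge2$. Write $a=i\sigma+h$ and $-a=(n-i)\sigma+h'$, with $0\le i<n$ and $h,h'\in H$. Then $|a|+|-a|\le n+2(\#H-1)\le n\,\#H=g$.

*Case 3: there is one cycle.* Here $\nu=N-g+1$. Take a spanning forest rooted at the periodic points and directed away from them. Let $P_x$ be its path to $x$. For an edge $e=(x,y)$, the walk $P_xe$ can be closed up by free edges, at total cost at most $\nu$. So its slip lies in $\langle S\rangle$. Applying this to forest edges shows that every $P_x$ has slip in $\langle S\rangle$, and therefore so has every edge. Thus $S$ generates, and (5) gives

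$$d(u,v)\le(g-1)(N-g+1)\le J,\qquad d(u,v)+d(v,u)\le g(N-g+1)\le K.$$

*Case 4: there are two cycles $Z_1,Z_2$.* Here $\nu\le N-2g+2$, and there are $\nu-2$ nonperiodic points. Let $R_i$ be a shortest walk from $Z_i$ to the basin of the other cycle. Its $n_i$ inner vertices are nonperiodic and lie in the basin of $Z_i$. Hence $R_1$ and $R_2$ together cost at most $n_1+n_2+2\le\nu$. Add a constant to $\varphi$ on one basin so that $R_1$ has slip 0, and define $a$ with this $\varphi$. The slip of $R_2$ then lies in $S\cup\{0\}$.

Choose the forest so that it contains each $R_i$ up to its last inner vertex. Let $e=(x,y)$, and let $P_x$ start in $Z_i$. If $y$ is in the basin of $Z_i$, close up $P_xe$ by free edges. Otherwise close it up by free edges and $R_j$, where $j\ne i$. The path $P_x$ avoids the inner vertices of $R_j$, so the cost is at most $(\nu-2-n_j)+1+(n_j+1)=\nu$. As in Case 3, $S$ generates.

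Join $u$ to $v$ by a base walk made of free edges and one $R_i$ if $Z_u\ne Z_v$, or both if $Z_u=Z_v$. Do the same from $v$ to $u$. Each base walk costs at most $\nu$ and meets both cycles, so the closed walks defining $S$ can be inserted into it. By (5),

$$d(u,v)\le g\nu\le(N+2)^2/8<J.$$

If $\#S\ge2$, then $d(u,v)+d(v,u)\le2(g-1)\nu\le N^2/4<K$.

If $S=\{\sigma\}$, the two base walks have total slip $j\sigma$ with $j\in\{0,1,2\}$. Here we take $j=2$ only when $Z_u=Z_v$ and each base walk has slip $\sigma$. We insert $i,i'\le g-1$ closed walks, where $i+i'+j\equiv0\pmod g$. The equality $i+i'+j=2g$ would force $Z_u=Z_v$ and $a=0$. Then $g=|Z_u|$ and $u=v$, which was excluded. Hence $i+i'\le g$, and

$$d(u,v)+d(v,u)\le(g+2)\nu\le(N+6)^2/8<K.$$

The last bound also covers $S=\emptyset$, when $g=1$. □

*Proof of Theorem 3.1.* Let $G$ be the graph of $Q$, and let $f(x)$ be a most probable successor of $x$. Write $w(P)$ for the product of the transition probabilities along $P$. Given walks $P:x\to z$ and $P':x'\to z'$ of length $m$, we construct walks $R:x\to z'$ and $R':x'\to z$ of length $m$ with

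$$w(R')\ge N^{-m}\epsilon^Jw(P)w(P'),\qquad w(R)w(R')\ge N^{-2m}\epsilon^Kw(P)w(P'). \tag{6}$$

Each entry of $Q^m$ is a sum over at most $N^m$ walks. So taking $P,P'$ of maximal weight gives (3), and taking instead for $P'$ the $f$-orbit of $x'$ gives (2).

There are finitely many configurations $(G,f,u,v)$ on $N$ vertices. Fix a multiple $\ell$ of $(N^2)!$ such that each of them has an optimal transfer of length exactly $\ell$. Put $k=12\ell N^2$.

The edge multiset of the walk $(P,P')$ in $G\times G$ splits into a simple path and simple cycles. If $m=m(N)\ge N^2$ is large enough, some cycle $\Gamma$ occurs more than $k$ times. Deleting $k$ copies preserves the support and the balance of degrees, so the remaining edges form an Euler trail with the same endpoints. Reinsert the $k$ copies consecutively. This changes neither $w(P)$ nor $w(P')$.

We may therefore assume that in some time window $(P,P')$ goes $k$ times around $\Gamma$, where $|\Gamma|\le N^2$. Let $\theta$ be the least transition probability used by $P$ or $P'$ in this window. The walks $R,R'$ will cross over inside the window and follow $P,P'$ elsewhere.

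Suppose first that $\theta^{6\ell}<\epsilon$. The window contributes at most $\theta^k<\epsilon^{2N^2}$ to $w(P)w(P')$. Since $Q^{N^2}>0$, any two states are joined by a walk of the length of the window which is free except for its last $N^2$ steps. Its weight is at least $N^{-m}\epsilon^{N^2}$. Two such walks give (6).

Now let $\theta^{6\ell}\ge\epsilon$. If $P$ meets an $f$-cycle in the window, call this cycle $Z$. Otherwise let $Z$ be a simple cycle formed by edges of $P$ in the window, and redefine $f$ on $Z$ to follow it. Repeat this with $P'$ and the current map, obtaining a cycle $Z'$ and a final map $f'$. A redefinition keeps all earlier cycles and adds one. So either $f'=f$, or $f'$ has more than one cycle.

Let $P$ begin the window at $x_0$ and first reach $Z$ after $t_0<|\Gamma|$ steps. Define two walks of length $\ell$.

* The *entry* follows $P$ for $t_0$ steps and then follows $Z$. Call its endpoint $u$.
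* The *exit* starts at $u$ and follows $Z$ for $t_0+\ell-|Z||\Gamma|$ steps, which brings it to the vertex where $P$ reached $Z$. It then follows the periodic motion of $P$ for $|Z||\Gamma|-t_0$ steps, and ends at $x_0$.

Define the entry, the point $v\in Z'$ and the exit of $P'$ in the same way. During the first $3\ell$ steps of the window, let $R$ consist of the entry of $P$, an optimal $f'$-transfer from $u$ to $v$, and the exit of $P'$. Define $R'$ symmetrically.

If $f'=f$, the new pieces consist of free edges, the costly edges of the transfers, and at most $2N^3$ further edges, each of probability at least $\theta$. The pieces they replace have joint weight at most $\theta^{3\ell/N^2}\le\theta^{2N^3}$. So (6) follows from Lemma 3.1.

If $f'\ne f$, the new pieces have weights at least $(\theta/N)^{3\ell}\epsilon^{d(u,v)}$ and $(\theta/N)^{3\ell}\epsilon^{d(v,u)}$. Now (6) follows from $\theta^{6\ell}\ge\epsilon$ and the strict inequalities of Lemma 3.1. □

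## 4. Products of matrices

Two known results will be used. For a matrix $A>0$ put

$$\chi(A)=\min_{x,x',z,z'}\frac{A(x,z')A(x',z)}{A(x,z)A(x',z')},\qquad \tau(A)=\frac{1-\sqrt{\chi(A)}}{1+\sqrt{\chi(A)}}.$$

PROPOSITION 4.1 (Birkhoff, see [15, Chapter 3]). *If $A,A'>0$, then $\tau(AA')\le\tau(A)\tau(A')$. If $A>0$ and $A'\ge0$ has no zero row or column, then $\tau(AA')\le\tau(A)$.*

Let $A>0$ have row sums $z_x$ and normalized rows $r_x$. Then $r_x\ge\chi(A)r_{x'}$, so $\|r_x-r_{x'}\|\le2(1-\chi(A))\le8\tau(A)$. Also $\pi(qA)=\sum_x\tilde q_xr_x$, where $\tilde q=\pi((q_xz_x)_x)$, and $\|\tilde q-\tilde q'\|\le2(\max z/\min z)\|q-q'\|$. Consequently

$$\|\pi(qA)-\pi(q'A)\|\le8\,\tau(A)\,\frac{\max z}{\min z}\,\|q-q'\|. \tag{7}$$

For $A\ge0$ without zero rows, (7) holds with $\tau(A)$ replaced by 1.

PROPOSITION 4.2 (Morris [14, Theorem 1.2], applied to products of length $n$). *For a finite family $(A_y)$ of real $D\times D$ matrices, let $a_n=\sum\|A_{y_1}\cdots A_{y_n}\|_2$, where the sum is over all words and the norm is the Euclidean operator norm. Let $\mathbf M=\lim n^{-1}\log a_n$. Then for all $n\ge1$*

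$$a_{Dn}\le D^{D+3}e^{n\mathbf M}a_n^{D-1}.$$

## 5. The optimal powers for a primitive transition probability matrix

THEOREM 5.1. *Let $N\ge15$, $s\ge1$ and $\Delta\ge1$. There is $c=c(N,s,\Delta)>0$ with the following property. If $Q\in\mathcal Q(N,\epsilon)$, the densities $b^x$ are positive, and*

$$\int\delta(y)^sb^{*i}(y)\lambda(dy)\le\Delta^s\quad\text{for all }i,$$

*then*

$$\mathrm E^{1/s}C_\alpha^s\le c^{-1}\epsilon^{-J}\qquad\text{for }\ \alpha=c\,\epsilon^{K/2}.$$

*If $\delta\le\Delta$ everywhere, then $c$ can be chosen independent of $s$, with $C_\alpha\le c^{-1}\epsilon^{-J}$ for every sequence of observations.*

THEOREM 5.2. *Let $N\ge15$ and $\Delta>1$. There are $c,\epsilon_0>0$ such that, for every $\epsilon<\epsilon_0$, each of the following holds for some model with $Q\in\mathcal Q(N,\epsilon)$, primitive $Q^*$, $\mathcal Y=\{0,1\}$ and $\delta\le\Delta$.*

*i. The filter is correctly specified, and $P(C_0\ge c\,\epsilon^{-J})\ge1/2$.*

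*ii. The filter is correctly specified, and $C_\alpha$ has an infinite moment for every $\alpha>c^{-1}\epsilon^{K/2}$.*

*iii. The filter is misspecified, and $\mathrm EC_\alpha=\infty$ for every $\alpha>c^{-1}\epsilon^{K/2}$.*

*Proof of Theorem 5.1.* Let $m$ and $c_1\le1$ be given by Theorem 3.1. Let $A_j$ be the $j$-th block of $m$ factors $B(Y_t)Q$, and $D_j$ the product of the $\delta(Y_t)$ over this block. For some scalar $\beta_j>0$ we have $\beta_jQ^m\le A_j\le\beta_jD_jQ^m$. So (3) gives

$$\tau(A_j)\le e^{-a/D_j},\qquad a=\sqrt{c_1}\,\epsilon^{K/2}.$$

By (2), the ratio of two row sums of $M_n$ is at most $D_1/(c_1\epsilon^J)$ for $n\ge m$. For $n<m$ it is at most $D_1$. Hence Proposition 4.1 and (7) yield

$$C_\alpha\le8c_1^{-1}\epsilon^{-J}e^{2\alpha m}D_1e^{\sigma^*},\qquad \sigma^*=\sup_{n\ge1}\sum_{j=2}^n(\alpha m-a/D_j).$$

Take $\alpha=a\Delta^{-m}/(2m)$. If $\delta\le\Delta$, then $\sigma^*=0$ and $D_1\le\Delta^m$, which proves the last assertion.

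In general, decrease $c_1$ so that $2sa\le1$, and condition on the whole hidden chain. The $D_j$ are then independent, with $\mathrm ED_j^s\le\Delta^{ms}$ and, by Jensen's inequality, $\mathrm ED_j^{-1}\ge\Delta^{-m}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we get $\mathrm Ee^{2s(\alpha m-a/D_j)}\le1$. The maximal inequality for nonnegative supermartingales gives $P(\sigma^*>x)\le e^{-2sx}$, so $\mathrm Ee^{s\sigma^*}\le2$. As $\sigma^*$ and $D_1$ are conditionally independent, the theorem follows. □

The lower bounds come from one family of chains.

EXAMPLE 5.1. Let $2\le L<N$ and $k=N-L+1$. The states form a *cycle* $\mathbb Z_L$ and a *ladder* $z_1,\dots,z_{k-1}$. Write $z_0$ for the cycle state 0. The *position* of a state is $\varphi(j)=j$ on the cycle and $\varphi(z_i)=i\bmod L$ on the ladder.

The free transition leads from $x$ to the cycle state $\varphi(x)+1$. It has probability $1-\epsilon$ at $z_0,\dots,z_{k-1}$ and probability 1 elsewhere. With probability $\epsilon$, the chain moves from $z_i$ to $z_{i+1}$ if $i<k-1$, and from $z_{k-1}$ to the cycle state $k+1$.

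This last transition advances the position by 2 and is called a *skip*. All others advance it by 1. The graph is strongly connected, and has closed walks of length $L$ and of length $\equiv-1\pmod L$. So $Q\in\mathcal Q(N,\epsilon)$. For a walk that starts on the cycle, each skip requires $k$ consecutive transitions of probability $\epsilon$.

*Proof of Theorem 5.2 (i).* Take $L=\lfloor N/2\rfloor+1$, so that $(L-1)k=J$. Fix two distinct positive laws on $\{0,1\}$ with ratios at most $\Delta$. Use one at position 0 and the other elsewhere. Let $\rho<1$ be their Hellinger affinity.

Put $n_0=\lfloor\epsilon^{-1/2}\rfloor$. With probability $1-O(\epsilon^{1/2})$, the chain starts at a cycle state $v$ and satisfies $X_t=v+t$ for $t\le n_0$. We shall only use observations up to time $n_0$. It therefore suffices to obtain probability $3/4$ under the law for which all the $Y_t$ are independent with densities $b^{v+t}$.

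Give a walk $P=(x_0,\dots,x_n)$ the mass

$$w(P)\prod_{t<n}\frac{b^{x_t}(Y_t)}{b^{v+t}(Y_t)},$$

and call it *in phase* at time $t$ if $\varphi(x_t)=v+t$. A walk from $u=v+1$ is first in phase just after its $(L-1)$-th skip, and it is then on the cycle. Define the following total masses:

* $W_n$, of the walks of length $n$ from $u$ that are never in phase;
* $V_n$, of the other walks of length $n$ from $u$;
* $H_t$, of the walks of length $t$ from $u$ that are first in phase at time $t$;
* $G_{t,n}$, of all continuations from the cycle state $v+t$ between times $t$ and $n$.

Then $V_n=\sum_{t\le n}H_tG_{t,n}$. The process $(G_{t,n})_{n\ge t}$ is a nonnegative martingale of mean 1, independent of $H_t$. Thus $P(\sup_nG_{t,n}>x)\le1/x$ and $\mathrm E\sup_nG_{t,n}^{1/2}\le2$.

The square root of each likelihood ratio has mean at most 1. The mean is $\rho$ if $v+t\equiv0$ and the walk is out of phase. The sum of $w(P)^{1/2}$ over the walks of length $n$ from $u$ is at most $(1+\sqrt\epsilon)^n$. Over those with $L-1$ skips it is at most $n^{L-1}\epsilon^{J/2}(1+\sqrt\epsilon)^n$, as one sees by fixing the times of the skips. By subadditivity of the square root, there is $\gamma<1$ such that for all small $\epsilon$

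$$\mathrm EW_n^{1/2}\le\rho^{-1}\gamma^n,\qquad \mathrm EH_t^{1/2}\le\rho^{-1}t^{L-1}\gamma^t\epsilon^{J/2}.$$

Summing over $t$ gives $\mathrm E\sup_nV_n^{1/2}=O(\epsilon^{J/2})$. Let $h=R\epsilon^J$, with $R$ large and independent of $\epsilon$. By Markov's inequality, for small $\epsilon$ we have with probability at least $3/4$

$$\sup_nV_n\le h,\qquad \sup_nG_{0,n}\le10,\qquad W_{n_0}\le h .$$

On this event, let $n\le n_0$ be the first time with $W_n\le200\Delta h$. We have $W_0=1$, and extending walks by a free step shows that $W_{t+1}\ge W_t/(2\Delta)$. Hence $W_n\ge100h$, and $p_n(e_u)$ gives the cycle state $v+n$ probability at most $V_n/W_n\le1/100$.

Now put $\eta=201\Delta h$ and $q'=(1-\eta)e_u+\eta e_v$. The free walk from $v$ shows that $p_n(q')$ gives the same state probability at least

$$\frac{\eta(1-\epsilon)^n}{W_n+V_n+10\eta}\ge\frac1{22}.$$

Since $\|e_u-q'\|=2\eta$, we get $C_0\ge1/(60\eta)$, as required. □

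*Proof of Theorem 5.2 (ii) and (iii).* Take $L=\lfloor(N+1)/2\rfloor$, so that $Lk=K$. Specify the read-outs by their odds $o_x=b^x(1)/b^x(0)$. Let $o_0=1$, let $o_1=\theta\in[\Delta^{-1/4},\Delta^{1/4}]$, and let $o_x=\Delta^{-1/2}$ at all other states. Then $\delta\le\Delta$.

Consider the sequence with $y_t=1$ if $L$ divides $t$, and $y_t=0$ otherwise. Over one period the filter is driven by the primitive matrix

$$A=B(1)Q\,(B(0)Q)^{L-1}\Big/\prod_{j\in\mathbb Z_L}b^j(0).$$

At $\epsilon=0$, the row of a cycle state $j$ is $o_je_j$, and the ladder columns vanish. Split the states into $E=\{0,1\}$ and its complement $E'$, and put

$$F(\mu)=A_{EE}+A_{EE'}(\mu-A_{E'E'})^{-1}A_{E'E}.$$

At $\epsilon=0$ the spectral radius of $A_{E'E'}$ is $\Delta^{-1/2}$. So the Neumann series for $F$ converges uniformly in $|\mu|\ge\Delta^{-3/8}$, in $\theta$, and in *complex* $\epsilon$ near 0. On this range $F=\mathrm{diag}(1,\theta)+O(\epsilon)$ and $dF/d\mu=O(\epsilon)$.

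The series writes $F_{01}$ and $F_{10}$ as sums over walks whose lengths are divisible by $L$. Such a walk needs at least one skip to go from 0 to 1, and at least $L-1$ skips to go from 1 to 0. Its weight is thus a polynomial in $\epsilon$ divisible by $\epsilon^k$, respectively by $\epsilon^{(L-1)k}$. The Schwarz lemma gives, uniformly,

$$F_{01}F_{10}=O(\epsilon^K). \tag{8}$$

Return to small real $\epsilon>0$. By the contraction principle, each equation $\mu=F_{ii}(\mu)$ has a unique solution $\mu_i$ in the half-plane $\mathrm{Re}\,\mu\ge\Delta^{-3/8}$. These solutions are real and continuous in $\theta$, with $\mu_0=1+O(\epsilon)$ and $\mu_1=\theta+O(\epsilon)$. Choose $\theta$ so that $\mu_0=\mu_1$.

Then $\theta=1+O(\epsilon)$. So $A$ has exactly two eigenvalues near 1, and its other eigenvalues have modulus below $\Delta^{-3/8}$. The two satisfy

$$(\mu-F_{00}(\mu))(\mu-F_{11}(\mu))=F_{01}(\mu)F_{10}(\mu).$$

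Since $|\mu-F_{ii}(\mu)|\ge|\mu-\mu_0|/2$, (8) places both within $O(\epsilon^{K/2})$ of $\mu_0$. One is the simple Perron root $\mu_+$, so the other, $\mu_-$, is real.

Let $q>0$ be the normalized left Perron vector, and $\xi$ a small real left eigenvector for $\mu_-$. Put $q'=\pi(q+\xi)$. Along $(y_t)$ we have

$$p_{jL}(q)=q,\qquad p_{jL}(q')=\pi\big(q+(\mu_-/\mu_+)^j\xi\big).$$

The vector $\xi$ is not proportional to $q$. So there are $c_\epsilon>0$ and $\gamma=O(\epsilon^{K/2})$ such that, for every multiple $n$ of $L$,

$$C_\alpha\ge c_\epsilon e^{(\alpha-\gamma)n}\quad\text{on the event }\{Y_t=y_t\text{ for all }t<n\}. \tag{9}$$

In the correctly specified model this event has probability at least $(1+\Delta)^{-n}$. Hence $\mathrm EC_\alpha^s=\infty$ whenever $s(\alpha-\gamma)>\log(1+\Delta)$, which proves (ii).

For (iii), let $Q^*$ be the same chain with $\epsilon^K$ in place of $\epsilon$. Let the true read-out be the indicator of position 0, flipped with probability $\epsilon^K$. The event in (9) now has probability at least $P(X_0=0)(1-\epsilon^K)^{2n}$. So $\mathrm EC_\alpha=\infty$ for $\alpha>\gamma+4\epsilon^K$. □

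REMARK 5.1. These theorems determine the worst case over $\mathcal Q(N,\epsilon)$ as $\epsilon\to0$ with $N$ fixed. For a particular matrix with small $r$, Proposition 2.1 may be better. We have not optimized the dependence of $c$ on $N$ and $\Delta$.

## 6. Correctly specified models

Theorem 5.2 (ii) exploits an unlikely sequence of observations. We now show that a correctly specified filter can be slow on its own typical data, with bounds explicit in all parameters.

THEOREM 6.1. *Let $1\le k<L$, $N=2(L+k-1)$, $0<\epsilon\le1/2$ and $\Delta>1$. Put $\rho=4\sqrt\Delta/(1+\sqrt\Delta)^2$. Suppose that $0<\eta\le1$ and $\zeta=4\rho^{\eta(L-1)}\le1/2$, and set*

$$T=\big(64L^2\,\epsilon^{(1-\eta)kL}\,\zeta^{L-1}\big)^{-1}.$$

*There is a correctly specified model with $Q\in\mathcal Q(N,\epsilon)$, finite $\mathcal Y$ and $\delta\le\Delta$, having two states $x,x'$ such that*

$$\mathrm E\big[\,\|p_n(e_x)-p_n(e_{x'})\|\ \big|\ X_0=x\big]\ge1\qquad\text{for all }n\le T. \tag{10}$$

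*If $T\ge N$, then in this model $\mathrm EC_\alpha<\infty$ implies $\alpha\le N^3/T$.*

*Proof.* Take the cycle $\mathbb Z_{2L}$, and attach a ladder of $k-1$ states, as in Example 5.1, at each of $x=0$ and $x'=L$. For $k=1$, the skips start from $0$ and $L$ themselves. There are cycles of lengths $2L$ and $2L-1$, so $Q$ is primitive.

The read-out is the unit vector in $\{0,1\}^L$ that marks the position modulo $L$, with each bit flipped independently with probability $1/(1+\sqrt\Delta)$. Then $\delta\le\Delta$, and positions that differ modulo $L$ have read-out laws of Hellinger affinity $\rho$. The rotation $\iota$ by $L$ preserves both the transitions and the read-outs.

Condition on $X_0=0$. Since $k<L$, the states $0$ and $L$ are never skipped. So the position $U_t$ is itself a Markov chain on $\mathbb Z_{2L}$. At positions $\equiv k-1\pmod L$ it skips with probability $\epsilon^k$, and otherwise it advances by 1. Successive opportunities to skip are at least $L-1$ steps apart.

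Let $U'$ be a conditionally independent copy of $(U_0,\dots,U_n)$ given $Y=(Y_0,\dots,Y_{n-1})$. We claim that

$$P(U_n'=U_n+L)\le n\cdot8L\,\epsilon^{(1-\eta)kL}\zeta^{L-1}=\frac{n}{8LT}. \tag{11}$$

The difference between the numbers of skips of $U$ and $U'$ changes by at most 1 in each step. On the event in (11) there is therefore an interval $[t_0,t_0+\ell]\subset[0,n]$ over which this difference moves from 0 to $\pm L$, with absolute value strictly between 0 and $L$ at the inner times. The corresponding pieces $P,P'$ of $U,U'$ have the following properties:

* they start at a common position $j$ and end at opposite positions;
* they differ modulo $L$ at all $\ell-1$ inner times;
* one of them has at least $L$ skips, so that $\ell>(L-1)^2$.

Fix such a pair. Let $a(y)$ be the probability, starting from $j$, of following $P$ and emitting $y$ at the inner times. Define $a'(y)$ likewise for $P'$. Replacing $P'$ by $P$ and rotating the rest of the path by $L$ is a bijection from the paths containing $P'$ to those containing $P$. It multiplies the joint probability of path and observations by $a/a'$. Given $Y$, the conditional probability that $U'$ contains $P'$ is therefore at most $\min(1,a'/a)$. So the pair occurs with probability at most $P(U_{t_0}=j)$ times

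$$\sum_y\min(a(y),a'(y))\le\min(\epsilon^{kL},\rho^{\ell-1})\le\epsilon^{(1-\eta)kL}\rho^{\eta(\ell-1)} .$$

If $i(L-1)<\ell\le(i+1)(L-1)$, there are at most $4^{i+1}$ pairs with given $j$ and $\ell$. Summing over $t_0$, $j$ and $\ell$, and using $4(L-1)\sum_{i\ge L-1}\zeta^i\le8L\zeta^{L-1}$, we obtain (11).

Let $\mu$ be the law of the position under $p_n(e_0)$. By symmetry, its law under $p_n(e_L)$ is $\mu(\cdot+L)$. By the Cauchy–Schwarz inequality,

$$\|p_n(e_0)-p_n(e_L)\|\ge2-2\sum_j\min(\mu(j),\mu(j+L))\ge2-2\Big(2L\sum_j\mu(j)\mu(j+L)\Big)^{1/2}.$$

The expectation of the last sum is the probability in (11). So (10) follows from Jensen's inequality.

It remains to pass from a finite horizon to the rate. The vectors $e_z-e_{\iota z}$, one for each orbit of $\iota$, form an orthogonal basis of a space of dimension $D=N/2$. This space is invariant under every $B(y)Q$. Define $a_n$ and $\mathbf M$ as in Proposition 4.2 for the restrictions to it. The vectors $e_zM_n$ and $e_{\iota z}M_n$ have the same total mass, so

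$$\sum_{y_0,\dots,y_{n-1}}\|(e_z-e_{\iota z})M_n\|=\mathrm E\big[\,\|p_n(e_z)-p_n(e_{\iota z})\|\ \big|\ X_0=z\big]=:r_z(n).$$

Comparing norms, with the sum below taken over the orbits, we get

$$r_0(n)/\sqrt{2N}\le a_n\le\sum_zr_z(n)\le N.$$

If $\mathrm EC_\alpha<\infty$, then each $r_z(n)$ is $O(e^{-\alpha n})$, and so $\mathbf M\le-\alpha$. Take $n=\lfloor T/D\rfloor\ge T/N$. By (10) and Proposition 4.2,

$$(2N)^{-1/2}\le a_{Dn}\le N^{N+2}e^{-\alpha n}.$$

Thus $\alpha n\le(N+3)\log N\le N^2$, which completes the proof. □

COROLLARY 6.1. *For even $N$ and $0<\epsilon\le1/2$, the parameters of Theorem 6.1 can be chosen to give either of the following.*

*i. $T\ge(\Delta/\epsilon)^{cN^2}$ for all $\Delta\ge2$ and $N\ge N_0$, where $c>0$ and $N_0$ are absolute constants.*

*ii. $T\ge\epsilon^{-N^2/16+RN}$ for all $\Delta>1$ and $N\ge R$, where $R$ depends only on $\Delta$.*

*Proof.* Take $k=\lfloor N/4\rfloor$ and $L=\lceil N/4\rceil+1$, so that $kL\ge N^2/16$. For (i), take $\eta=1/2$ and note that $\rho=\cosh^{-2}(\tfrac14\log\Delta)\le\Delta^{-c_0}$ for $\Delta\ge2$, with an absolute $c_0>0$. For (ii), choose $\eta$ so that $\zeta=1/2$. Then $\eta=O(1/N)$, so $\eta\le1$ for large $N$ and $\eta kL=O(N)$. Finally, $2^{L-1}\ge64L^2$ for large $N$. □

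REMARK 6.1. Proposition 2.1 guarantees forgetting within $(\Delta/\epsilon)^{O(N^2)}$ steps. In the range of part (i), the worst forgetting time of a correctly specified filter is therefore $(\Delta/\epsilon)^{\Theta(N^2)}$. For correctly specified filters, a fixed moment order and large even $N$, Theorem 5.1 and part (ii) place the optimal power of $\epsilon$ in the rate between $N^2/16-O(N)$ and $K/2$. We have not determined its exact value.
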